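# Locating service centers with precedence constraints without parametric search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kaufman and Tamir solved the weighted minmax isotonic regression problem on an arbitrary directed graph with $n$ nodes and $m$ arcs. They gave a formula for the optimal value, a rule for the optimal locations, and a deterministic $O(n\log^2 n+m\log n)$ time bound. We give a short, self-contained proof of the whole result. The formula and the rule follow from a known argument of a few lines. The new part is the proof of the time bound, which replaces parametric search by a recursion that splits the graph at a median. It uses only sorting and graph search. With two textbook linear-time subroutines it runs in $O((n+m)\log n)$ time, matching the bound that Stout obtained by parametric search.

## Introduction

Customers with positive weights $w_1,\dots,w_n$ sit at points $v_1,\dots,v_n$ of the real line, and customer $i$ is to be given a service center at a point $x_i$. A directed graph $G=(V,E)$, with $V=\{1,\dots,n\}$ and $|E|=m$, prescribes the order of certain pairs of centers. Cycles are allowed. The problem, also known as weighted $L_\infty$ isotonic regression, is to find

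$$
z^*=\min_{x\in S}\ \max_{i\in V}\, w_i|x_i-v_i|,\qquad S=\{x\in\mathbb R^n \mid x_i\le x_j \text{ for all } (i,j)\in E\},\tag{1}
$$

together with a minimizer. Write $i\preceq j$ if there is a directed path, possibly of length zero, from $i$ to $j$, and put

$$
z_{ij}=\frac{v_i-v_j}{1/w_i+1/w_j},\qquad \bar z=\max_{i\preceq j} z_{ij}.\tag{2}
$$

Since $z_{ii}=0$, we have $\bar z\ge0$.

The result of Kaufman and Tamir [5] has two parts. The first, their Theorem 3, says that $z^*=\bar z$ and that a labelling procedure turns $\bar z$ into optimal locations. The second says that all this can be computed deterministically in $O(n\log^2n+m\log n)$ time, although (2) may range over quadratically many pairs.

The first part has a well-known short proof by an upper envelope, which goes back at least to Ubhaya [15]; see also [12, Section 2]. We include that proof and do not claim to improve on it. The difficulty lies in the second part. In [5] it is derived from a feasibility test, the search procedure of Megiddo and Tamir [10], and Cole's acceleration of parametric search [2]. Stout [13] lowered the bound to $O(m\log n)$ for connected acyclic graphs, again by parametric search. The simpler methods known to us that are at least as fast either use randomization or restrict the input. The expected time is $O(m\log n)$ for a method in [13] and linear for that of Kyng, Rao and Sachdeva [6]. Deterministic linear time is achieved in [12] for chains, trees and grids of fixed dimension.

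We prove the deterministic bound, for every graph and all positive weights, with two short lemmas. There is no search over candidate values of $z^*$, and no parallel algorithm to simulate. The first lemma shows that any point $t$ of the line splits the computation of (2) into two problems on disjoint subgraphs. The second shows that a suitable median $t$ leaves each subproblem with at most $7/8$ of the pairs.

Both steps have precedents. Splitting at a threshold is standard for isotonic regression with additive objectives [4, 7, 11]. Pairing lines and taking the median of their crossing points is the device of Megiddo [9] and Dyer [3]. Their pairs serve to delete dominated lines, which precedence constraints generally prevent. Here the pairs serve only to choose the threshold, so they can be formed without looking at the graph. We have not seen this combination elsewhere.

In all time bounds $n\ge2$, and arithmetic operations and comparisons have unit cost. The maximum of an empty set is $-\infty$.

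## The algorithms

We begin with the envelope argument.

**Lemma 1.** *We have $z^*=\bar z$, and an optimal solution of* (1) *is*

$$
\bar x_j=\max_{i\preceq j}\,(v_i-\bar z/w_i),\qquad j\in V.\tag{3}
$$

**Proof.** The inequality $z_{ij}\le z$ is equivalent to $v_i-z/w_i\le v_j+z/w_j$. If $x\in S$ has objective value $z$ and $i\preceq j$, then

$$v_i-z/w_i\le x_i\le x_j\le v_j+z/w_j.$$

Hence $\bar z\le z$. Conversely, $\bar x\in S$ because $\preceq$ is transitive. The term $i=j$ of (3) gives $\bar x_j\ge v_j-\bar z/w_j$, and by the equivalence every term of (3) is at most $v_j+\bar z/w_j$. So $\bar x$ has objective value at most $\bar z$. □

The labelling procedure of [5] evaluates maxima such as (3). We state it for arbitrary inputs $c_i\in\mathbb R\cup\{-\infty\}$, $i\in V$.

**Algorithm 1.**

*Step 1.* Arrange the nodes in nonincreasing order of $c_i$. No node has a label yet.

*Step 2.* Scan the nodes in this order. If the current node $i$ is unlabelled, give the label $c_i$ to every unlabelled $j$ with $i\preceq j$.

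**Proposition 2.** *Algorithm* 1 *gives each node $j$ the label $\max_{i\preceq j}c_i$, and can be run in $O(n\log n+m)$ time.*

**Proof.** Let $i$ be the first node of the scan with $i\preceq j$. No earlier node reaches $i$ or $j$. Both are therefore unlabelled when $i$ is scanned, and $j$ receives $c_i$, which is the required maximum. After each scanned node, no arc leaves the labelled set. Thus the graph searches in Step 2 need never enter a labelled node, and together they examine each arc once. □

It remains to compute $\bar z$. For a subgraph $H$ of $G$ and sets $A,B$ of nodes of $H$, not necessarily disjoint, define

$$
Z(H,A,B)=\max\{z_{ij}\mid i\in A,\ j\in B,\ i\preceq j\text{ in }H\}.
$$

Then $\bar z=Z(G,V,V)$. Given a real number $t$, put

$$
\alpha_i=w_i(v_i-t),\qquad \beta_j=w_j(t-v_j).
$$

We use two facts about these numbers. First, $v_i-v_j=\alpha_i/w_i+\beta_j/w_j$, so $z_{ij}$ is a weighted average of $\alpha_i$ and $\beta_j$:

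$$
\min\{\alpha_i,\beta_j\}\le z_{ij}\le\max\{\alpha_i,\beta_j\}.\tag{4}
$$

Second,

$$
\alpha_i-\beta_j=(w_i+w_j)(t_{ij}-t),\qquad\text{where}\quad t_{ij}=\frac{w_iv_i+w_jv_j}{w_i+w_j}.\tag{5}
$$

**Algorithm 2** (Computing $Z(H,A,B)$).

*Step 1.* If $A$ or $B$ is empty, return $-\infty$.

*Step 2.* List $N=\max\{|A|,|B|\}$ pairs $(i,j)\in A\times B$ by running through $A$ and $B$ side by side, repeating the shorter list cyclically. Let $t$ be a median of the $N$ corresponding numbers $t_{ij}$.

*Step 3.* Using Algorithm 1 on $H$, with $c_i=\alpha_i$ on $A$ and $c_i=-\infty$ elsewhere, compute

$$
f(k)=\max\{\alpha_i\mid i\in A,\ i\preceq k\text{ in }H\}
$$

for every node $k$ of $H$. Set $s=\max_{j\in B}\min\{f(j),\beta_j\}$.

*Step 4.* Let $H_1$ and $H_2$ be the subgraphs of $H$ induced by the nodes with $f(k)>s$ and with $f(k)\le s$, respectively. Set

$$
\begin{aligned}
A_1&=\{i\in A\mid \alpha_i>s\}, & B_1&=\{j\in B\mid f(j)>s\},\\
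A_2&=\{i\in A\mid f(i)\le s\}, & B_2&=\{j\in B\mid \beta_j>s\}.
\end{aligned}
$$

*Step 5.* Compute $Z_h=Z(H_h,A_h,B_h)$ recursively for $h=1,2$, and return $\max\{s,Z_1,Z_2\}$.

Every $i\in A$ has $f(i)\ge\alpha_i$. By the choice of $s$, no $j\in B$ has both $f(j)>s$ and $\beta_j>s$. Consequently $A_h$ and $B_h$ consist of nodes of $H_h$, as Step 5 requires, and

$$
\alpha_i>s\ge\beta_j\ \text{ on }A_1\times B_1,\qquad \alpha_i\le s<\beta_j\ \text{ on }A_2\times B_2.\tag{6}
$$

**Lemma 3.** $Z(H,A,B)=\max\{s,Z_1,Z_2\}$.

**Proof.** The number $s$ is the maximum of $\min\{\alpha_i,\beta_j\}$ over the pairs that define $Z(H,A,B)$. By (4) it is at most $Z(H,A,B)$. The same is true of $Z_1$ and $Z_2$, which maximize $z_{ij}$ over subsets of those pairs.

Conversely, take a path in $H$ from $i\in A$ to $j\in B$ with $z_{ij}>s$. The function $f$ is nondecreasing along the path, and (4) gives $\alpha_i>s$ or $\beta_j>s$. If $\alpha_i>s$, then $f(i)>s$, so the whole path lies in $H_1$ and $(i,j)\in A_1\times B_1$. If $\beta_j>s$, then $f(j)\le s$, so the whole path lies in $H_2$ and $(i,j)\in A_2\times B_2$. In either case $z_{ij}\le\max\{Z_1,Z_2\}$. □

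**Lemma 4.** $|A_h|\,|B_h|\le\frac78|A|\,|B|$ *for $h=1,2$.*

**Proof.** By (5) and (6), $t_{ij}>t$ on $A_1\times B_1$ and $t_{ij}<t$ on $A_2\times B_2$. Fix $h$. Since $t$ is a median, at least $N/2$ listed pairs lie outside $A_h\times B_h$. So at least $N/4$ have their first member outside $A_h$, or at least $N/4$ have their second member outside $B_h$.

An element of $A$ is the first member of at most $\lceil N/|A|\rceil\le 2N/|A|$ listed pairs. The first alternative therefore gives $|A\setminus A_h|\ge|A|/8$. In the same way, the second gives $|B\setminus B_h|\ge|B|/8$. □

We can now assemble the result of [5].

**Theorem 5.** *Let $G$ be any directed graph, let the $v_i$ be real and let the $w_i$ be positive.*

(a) *The optimal value of* (1) *is $\bar z$, and Algorithm* 1 *with $c_i=v_i-\bar z/w_i$ produces optimal locations. If $\bar z=0$, these are $x_i=v_i$.*

(b) *The value and the locations can be computed deterministically in $O(n\log^2n+m\log n)$ time.*

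**Proof.** Part (a) follows from Lemma 1 and Proposition 2, since objective value $0$ forces $x=v$.

For (b), run Algorithm 2 on $(G,V,V)$. By Lemma 4, a call at depth $d$ that passes Step 1 has $1\le|A||B|\le(7/8)^dn^2$. Hence the recursion has depth $O(\log n)$, and by Lemma 3 it returns $\bar z$.

Charge each call that stops in Step 1 to its parent. Any other call, on a graph with $p$ nodes and $q$ arcs, spends $O(p\log n+q)$ time in Steps 2–4 if the median is found by sorting. The graphs at any one depth are node-disjoint, so each depth costs $O(n\log n+m)$ in total. One more run of Algorithm 1 gives the locations. □

## Generalizations and concluding comments

The proof above relies on no outside result beyond sorting and graph search. Two classical results allow the sorting to be removed. A median of $N$ numbers can be found deterministically in $O(N)$ time [1]. The strongly connected components of a graph with $p$ nodes and $q$ arcs can be listed in topological order in $O(p+q)$ time [14].

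Use the first result in Step 2. In place of Algorithm 1, visit the components in topological order. Label each with the largest of its own numbers $c_i$ and the labels of the other components that send an arc into it. By induction along the order, the component of $j$ receives $\max_{i\preceq j}c_i$. Each depth of the recursion now costs $O(n+m)$, so (1) is solved deterministically in $O((n+m)\log n)$ time.

The model in which each center serves one or more customers needs no separate treatment. Represent a center by a directed cycle with one node for each of its customers, and attach its precedence arcs to any one of these nodes. The cycle forces a common location. With $T\ge2$ customers in all, the time is $O((T+m)\log T)$.

Finally, let each arc $(i,j)$ carry a real length $a_{ij}$, and replace $S$ by

$$
S'=\{x\in\mathbb R^n\mid x_i\le x_j+a_{ij}\text{ for all }(i,j)\in E\}.
$$

Assume that $S'$ is nonempty. Summing the constraints around a cycle shows that no cycle has negative length. Thus the shortest path length $d_{ij}$ is defined whenever $i\preceq j$, and $d_{ii}=0$. The following formula appears without proof as Theorem 6 of [5]. It follows from the envelope argument in the form familiar from McShane's extension theorem [8].

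**Theorem 6.** *If $S'$ is nonempty, the optimal value of* (1) *with $S'$ in place of $S$ is*

$$
z'=\max_{i\preceq j}\frac{v_i-v_j-d_{ij}}{1/w_i+1/w_j}.
$$

**Proof.** If $x\in S'$ has objective value $z$ and $i\preceq j$, then

$$v_i-z/w_i-d_{ij}\le x_i-d_{ij}\le x_j\le v_j+z/w_j.$$

Hence $z'\le z$. Conversely, put $x_j=\max_{i\preceq j}(v_i-z'/w_i-d_{ij})$. For an arc $(j,k)$ and $i\preceq j$ we have $d_{ik}\le d_{ij}+a_{jk}$, so $x_j\le x_k+a_{jk}$. The term $i=j$ gives $x_j\ge v_j-z'/w_j$, and the definition of $z'$ gives $x_j\le v_j+z'/w_j$. □

We claim no improved time bound for this last model, since the term $d_{ij}$ invalidates (4).

## References

[1] M. Blum, R.W. Floyd, V. Pratt, R.L. Rivest and R.E. Tarjan, Time bounds for selection, J. Comput. System Sci. 7 (1973) 448–461.

[2] R. Cole, Slowing down sorting networks to obtain faster sorting algorithms, J. ACM 34 (1987) 200–208.

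[3] M.E. Dyer, Linear time algorithms for two- and three-variable linear programs, SIAM J. Comput. 13 (1984) 31–45.

[4] D.S. Hochbaum and M. Queyranne, Minimizing a convex cost closure set, SIAM J. Discrete Math. 16 (2003) 192–207.

[5] Y. Kaufman and A. Tamir, Locating service centers with precedence constraints, Discrete Appl. Math. 47 (1993) 251–261.

[6] R. Kyng, A. Rao and S. Sachdeva, Fast, provable algorithms for isotonic regression in all $\ell_p$-norms, in: Advances in Neural Information Processing Systems 28 (2015); arXiv:1507.00710.

[7] W.L. Maxwell and J.A. Muckstadt, Establishing consistent and realistic reorder intervals in production-distribution systems, Oper. Res. 33 (1985) 1316–1341.

[8] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[9] N. Megiddo, Linear-time algorithms for linear programming in $R^3$ and related problems, SIAM J. Comput. 12 (1983) 759–776.

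[10] N. Megiddo and A. Tamir, New results on the complexity of $p$-center problems, SIAM J. Comput. 12 (1983) 751–758.

[11] Q.F. Stout, Isotonic regression via partitioning, Algorithmica 66 (2013) 93–112.

[12] Q.F. Stout, $L_\infty$ isotonic regression for linear, multidimensional, and tree orders, arXiv:1507.02226 (2015).

[13] Q.F. Stout, Weighted $L_\infty$ isotonic regression, J. Comput. System Sci. 91 (2018) 69–81.

[14] R.E. Tarjan, Depth-first search and linear graph algorithms, SIAM J. Comput. 1 (1972) 146–160.

[15] V.A. Ubhaya, Isotone optimization I, J. Approx. Theory 12 (1974) 146–159.
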